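\documentclass[12pt,a4paper]{article}
\usepackage[DIV=13]{typearea}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ve}{\bm e}
\newcommand{\vf}{\bm f}
\newcommand{\vu}{\bm u}
\newcommand{\vy}{\bm y}
\newcommand{\mD}{\bm D}
\newcommand{\mH}{\bm H}
\newcommand{\mI}{\bm I}
\newcommand{\mP}{\bm P}
\newcommand{\mU}{\bm U}
\newcommand{\mV}{\bm V}
\newcommand{\mLambda}{\bm\Lambda}
\newcommand{\mPsi}{\bm\Psi}

\title{A Short Consistency Proof for Principal Components\\ in Fractional Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
We give a short proof of the theorem of \citet{Har2020} that principal components estimate $I(d)$ factors with an average squared error of order $1/\min(N,T^{2d})$. The proof bounds the second moment of one matrix entry and sums over all entries. It uses no limit theorem and yields a finite-sample inequality. It covers the theorem as printed for all $d\geq 1/2$, and the stronger version obtained by correcting a misprinted scaling for all $d>1/2$. At $d=1/2$ the rate of the stronger version fails even for Gaussian data, and we supply the missing logarithm.

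\paragraph{Keywords.}
Principal components, fractional integration, approximate factor model, convergence rate

\paragraph{JEL-Classification.}
C32, C38

\section{Introduction}
Principal components are the usual estimator of the latent factors in a large panel. For $N$ series and $T$ periods, their average squared error vanishes at rate $\min(N,T)$ if the factors are stationary \citep{BaiNg2002} and at rate $\min(N,T^2)$ if they are $I(1)$ \citep{Bai2004}. \citet[Theorem 1]{Har2020} states the rate $\min(N,T^{2d})$ for factors that are fractionally integrated of order $d\geq 1/2$. His proof splits the error into four sums weighted by the estimated factors and gives each its own chain of inequalities. The size of the true factors is taken from the fractional functional central limit theorem of \citet{WuSha2006}.

The simplest related argument we know is that of \citet[Lemma 1 and Proposition 1]{BaiNg2020}, who replace the four sums by products of matrix norms and find the stochastic order of each norm. They assume that the sample second moments of the factors converge, which excludes $d\geq 1/2$. \citet{BaiNg2023} sharpen the stationary rate under an additional assumption on the spectral norm of the errors. For fractional factors, \citet{AmmHarTsc2026} develop a broader theory that allows different integration orders. It again rests on a fractional invariance principle, it excludes $d=1/2$, and its conditions on the errors require $N\leq T$.

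This paper proves Hartl's theorem by a single moment calculation. The estimation error equals a $T\times T$ matrix times the scaled eigenvectors, and the eigenvectors can be dropped because they are orthonormal. We take expectations entry by entry in that matrix. The factors then enter only through their variance at one date, so the functional limit theorem and its moment conditions are not needed. Neither are the four weighted sums, a bound on the rotation matrix or on sample eigenvalues, or any multiplication of stochastic orders.

The ingredients are elementary and have been used before. Removing the eigenvectors by a matrix norm is the idea of \citet{BaiNg2020}, the moment bounds for the idiosyncratic errors go back to \citet{BaiNg2002}, and the growth of the variance of a fractional process is classical. Our contribution is to show that, combined at the level of one entry, they give the whole theorem. All of them are proved below. We also settle what happens at $d=1/2$.

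Section \ref{sec:model} sets out the model. Section \ref{sec:est} defines the estimator and contains the complete proof, and section \ref{sec:concl} concludes. Two appendices, which the proof does not use, give the counterexample at $d=1/2$ and treat a wider definition of $I(0)$.

\section{Fractional Factor Model}\label{sec:model}
Fix $d\geq 1/2$ and the number of factors $r$. The $N$ observable series are generated by
\begin{align*}
\vy_t=\mLambda\vf_t+\ve_t,\qquad
f_{j,t}=\Delta_+^{-d}z_{j,t},\qquad
z_{j,t}=\sum_{k=0}^{t-1}c_{j,k}\epsilon_{j,t-k},
\end{align*}
for $t=1,\dots,T$ and $j=1,\dots,r$, where $\mLambda$ is $N\times r$ with rows $\bm\lambda_i'$. As in \citet{Har2020}, fractional integration is of type II, that is,
\begin{align*}
\Delta_+^{-d}z_{j,t}=\sum_{k=0}^{t-1}\psi_k z_{j,t-k},\qquad
\psi_0=1,\qquad \psi_k=\prod_{l=1}^{k}\Big(1+\frac{d-1}{l}\Big).
\end{align*}
Stacking the periods as rows gives $\vy=\vf\mLambda'+\ve$. We write $\norm{\cdot}$ for the Euclidean and the Frobenius norm. The constant $M$ does not depend on $N$ or $T$, and $K$ denotes constants that depend only on $d$, $r$ and $M$.

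\begin{assumption}[Short-run dynamics]\label{as:f}
For each $j$, the $\epsilon_{j,t}$ are serially uncorrelated with mean zero and variance one, and $z_{j,t}$ is $I(0)$ in the sense that $\sum_{k\geq0}|c_{j,k}|\leq M$.
\end{assumption}

\begin{assumption}[Loadings]\label{as:l}
$\E\norm{\bm\lambda_i}^2\leq M$ for all $i$.
\end{assumption}

\begin{assumption}[Errors]\label{as:e}
With $\gamma_N(s,t)=N^{-1}\E[\ve_s'\ve_t]$,
\begin{enumerate}
\item[(a)] $\gamma_N(t,t)\leq M$ for all $t$, and $\sum_{s,t=1}^T|\gamma_N(s,t)|\leq MT$,
\item[(b)] $\sum_{i,l=1}^N|\E[e_{i,t}e_{l,t}]|\leq MN$ for all $t$,
\item[(c)] $\Var(\ve_s'\ve_t)\leq MN$ for all $s,t$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Independence]\label{as:i}
The three families $\{\bm\lambda_i\}$, $\{z_{j,t}\}$ and $\{e_{i,t}\}$ are independent of one another.
\end{assumption}

\noindent
These conditions hold in the setting of \citet[appendix A]{Har2020}, possibly with a larger $M$. His innovations are standard normal. Assumptions \ref{as:l} and \ref{as:i} follow from his assumptions 2 and 4, and (a), (b), (c) follow from parts 2, 3 and 5 of his assumption 3. He requires $z_{j,t}$ to be $I(0)$ without defining the term. Absolute summability is the customary condition and holds for all the stable autoregressions in his models. Appendix \ref{app:I0} shows that a spectral density bounded near frequency zero is also enough. We do not use normality, his higher moment conditions, independence among the factors, the limit of $\mLambda'\mLambda/N$, or parts 1 and 4 of his assumption 3.

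\section{Estimation}\label{sec:est}
\subsection{Principal Components}
Let $T\geq\max(r,2)$, and let the $T\times r$ matrix $\mU$ hold orthonormal eigenvectors of $\vy\vy'$ for the $r$ largest eigenvalues. For a deterministic scale $a_T>0$ put
\begin{align}\label{eq:est}
\tilde\vf=a_T\mU,\qquad
\hat\vf=\frac{\vy\vy'\tilde\vf}{NT^{2d}},\qquad
\mH=\frac{\mLambda'\mLambda}{N}\,\frac{\vf'\tilde\vf}{T^{2d}}.
\end{align}
Theorem 1 of \citet{Har2020} is the assertion that
\begin{align}\label{eq:claim}
\delta_{NT}S_{NT}=O_p(1),\qquad\text{where}\quad
S_{NT}=\frac1T\sum_{t=1}^T\norm{\hat\vf_t-\mH'\vf_t}^2,\quad
\delta_{NT}=\min(N,T^{2d}).
\end{align}

The scale printed there is $a_T=T^{-d}$, but $a_T=T^{d}$ is evidently intended. This can be seen from the accompanying loadings $\tilde\mLambda=T^{-2d}\vy'\tilde\vf$ and $\hat\mLambda=\tilde\mLambda(\tilde\mLambda'\tilde\mLambda/N)^{-1}$, which play no role in \eqref{eq:claim}. Writing $\vy\vy'\mU=\mU\mV$, one has $\hat\vf=\tilde\vf\mV/(NT^{2d})$ and $\tilde\mLambda'\tilde\mLambda=a_T^2T^{-4d}\mV$. Hartl's identity $\hat\vf\hat\mLambda'=\tilde\vf\tilde\mLambda'$ therefore holds exactly when $a_T=T^d$. Since $S_{NT}$ is proportional to $a_T^2$, the intended claim is the stronger one. We leave $a_T$ free and treat both at once.

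\subsection{Consistency}
All we need to know about the factors is a bound on their variance in terms of
\begin{align*}
v_T=\sum_{k=1}^T k^{2d-2}\geq 1.
\end{align*}

\begin{lemma}[Variance of the factors]\label{lem}
Under assumption \ref{as:f}, $\E\norm{\vf_t}^2\leq Kv_T$ for all $t\leq T$.
\end{lemma}

\begin{proof}
From $1+x\leq\exp(x)$ and $0\leq\sum_{l=1}^k l^{-1}-\log(k+1)\leq1$ we get $0<\psi_k\leq K(k+1)^{d-1}$. Hence $\Delta_+^{-d}\epsilon_{j,s}$ has second moment $\sum_{k<s}\psi_k^2\leq Kv_T$ for every $s\leq T$. Exchanging the two finite sums that define $f_{j,t}$ gives $f_{j,t}=\sum_{k<t}c_{j,k}\Delta_+^{-d}\epsilon_{j,t-k}$, and the triangle inequality in $L^2$ yields $\E f_{j,t}^2\leq M^2Kv_T$.
\end{proof}

\begin{theorem}[Consistency of principal components]\label{th}
Under assumptions \ref{as:f}--\ref{as:i}, for all $N$ and $T$,
\begin{align}\label{eq:main}
\E S_{NT}\leq K\,\frac{a_T^2}{T^{4d}}\Big(1+\frac{Tv_T}{N}\Big).
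\end{align}
In particular, $\delta_{NT}\E S_{NT}\leq K$, and hence \eqref{eq:claim} holds, in each of the following cases:
\begin{enumerate}
\item[(i)] $a_T=T^{-d}$ and $d\geq1/2$,
\item[(ii)] $a_T=T^{d}$ and $d>1/2$,
\item[(iii)] $a_T=(T/\log T)^{1/2}$ and $d=1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th}]
Let $\mD=N^{-1}(\vy\vy'-\vf\mLambda'\mLambda\vf')$. By \eqref{eq:est}, $\hat\vf-\vf\mH=a_TT^{-2d}\mD\mU$. The columns of $\mU$ are orthonormal, so $\norm{\mD\mU}\leq\norm{\mD}$ and
\begin{align}\label{eq:red}
S_{NT}\leq a_T^2\,T^{-4d-1}\norm{\mD}^2.
\end{align}
The $(s,t)$ entry of $\mD$ is
\begin{align*}
D_{st}=N^{-1}\big(\vf_s'\mLambda'\ve_t+\vf_t'\mLambda'\ve_s+\ve_s'\ve_t\big).
\end{align*}
The Cauchy--Schwarz inequality gives $|\E[\bm\lambda_i'\bm\lambda_l]|\leq M$ and $|\gamma_N(s,t)|\leq M$. By independence, lemma \ref{lem} and assumption \ref{as:e}(b),
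\begin{align*}
\E(\vf_s'\mLambda'\ve_t)^2\leq\E\norm{\vf_s}^2\,\E\norm{\mLambda'\ve_t}^2
=\E\norm{\vf_s}^2\sum_{i,l=1}^N\E[\bm\lambda_i'\bm\lambda_l]\,\E[e_{i,t}e_{l,t}]\leq KNv_T,
\end{align*}
and by assumption \ref{as:e}(c),
\begin{align*}
\E(\ve_s'\ve_t)^2=N^2\gamma_N(s,t)^2+\Var(\ve_s'\ve_t)\leq MN^2|\gamma_N(s,t)|+MN.
\end{align*}
Thus $\E D_{st}^2\leq K(|\gamma_N(s,t)|+v_T/N)$. Summing over $s$ and $t$ with assumption \ref{as:e}(a),
\begin{align}\label{eq:D}
\E\norm{\mD}^2\leq K\big(T+T^2v_T/N\big),
\end{align}
which together with \eqref{eq:red} proves \eqref{eq:main}.

Comparison with an integral gives $v_T\leq KT^{2d-1}$ for $d>1/2$ and $v_T\leq K\log T$ for $d=1/2$. In cases (i)--(iii) the right side of \eqref{eq:main} is therefore at most $K(T^{-2d}+N^{-1})$, and \eqref{eq:claim} follows from Markov's inequality.
\end{proof}

\noindent
Although the proof does not need it, $\mH=O_p(1)$ in all three cases. Indeed, $\norm{\mH}\leq\norm{\mLambda'\mLambda/N}\,a_TT^{-2d}\norm{\vf}$, where $\E\norm{\mLambda'\mLambda/N}\leq M$ and $a_T^2T^{-4d}\E\norm{\vf}^2\leq K$ by lemma \ref{lem}.

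\subsection{The Boundary Case}
Case (i) is Hartl's theorem as printed, and case (ii) is the intended theorem for $d>1/2$. There remains the intended scale $a_T=T^{1/2}$ at $d=1/2$. Hartl's assumption 1 asks for a moment of $z_{j,t}$ of order $q>1/(d-1/2)$. Read strictly, this excludes $d=1/2$, and case (ii) is then the entire intended theorem. If it is read as asking for all moments at $d=1/2$, the intended claim is false at that point. What is true, by \eqref{eq:main}, is
\begin{align*}
\E S_{NT}\leq K\Big(\frac1T+\frac{\log T}{N}\Big).
\end{align*}
This implies \eqref{eq:claim} whenever $T\log T=O(N)$. Appendix \ref{app:half} shows that \eqref{eq:claim} fails in the simplest Gaussian model whenever $N=o(T\log T)$. Case (iii) restores the claimed rate by adapting the scale to the size of the factors.

\section{Conclusion}\label{sec:concl}
The rate $\min(N,T^{2d})$ for principal components of fractionally integrated data follows from the second moment of one entry of $\vy\vy'-\vf\mLambda'\mLambda\vf'$. The resulting bound holds in expectation, for every sample size and without a restriction on the ratio of $N$ to $T$. Fractional integration enters only through lemma \ref{lem}, so \eqref{eq:main} holds for any factors that are independent of loadings and errors, with $v_T\geq1$ a bound on their second moments. Future work could ask whether an equally short argument separates factors of different integration orders.

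\appendix
\section{A Counterexample at the Boundary}\label{app:half}
It is well known that the variance of an $I(1/2)$ process grows logarithmically \citep[see e.g.][]{DufKas2021}. As a result, the bound on $T^{-2d}\sum_tf_{j,t}^2$ in \citet[Corollary 1]{Har2020} does not extend to $d=1/2$. The following proposition shows that the logarithm carries over to the estimation error.

\begin{proposition}[Necessity of the logarithm]
Let $d=1/2$, $a_T=T^{1/2}$, $r=1$, $\lambda_i=1$ and $z_t=\epsilon_t$, with all $\epsilon_t$ and $e_{i,t}$ independent standard normal. If $N,T\to\infty$ and $N=o(T\log T)$, then
\begin{align*}
S_{NT}\geq\big(\pi^{-1}+o_p(1)\big)\frac{\log T}{N},\qquad\text{and hence}\qquad\delta_{NT}S_{NT}\xrightarrow{p}\infty.
\end{align*}
\end{proposition}

\begin{proof}
Write $\vf=\mPsi\bm\epsilon$, where $\mPsi$ is lower triangular with entries $\psi_{t-s}$. By Wallis' formula, $\psi_k=4^{-k}\binom{2k}{k}\sim(\pi k)^{-1/2}$. The spectral norm of $\mPsi$ is at most $\sum_{k<T}\psi_k=O(T^{1/2})$, so
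\begin{align*}
\E\norm{\vf}^2&=\norm{\mPsi}^2=\sum_{k<T}(T-k)\psi_k^2\sim\pi^{-1}T\log T,\\
\Var(\norm{\vf}^2)&=2\norm{\mPsi'\mPsi}^2=O(T)\norm{\mPsi}^2=O(T^2\log T).
\end{align*}
Chebyshev's inequality gives $\norm{\vf}^2/(T\log T)\xrightarrow{p}\pi^{-1}$.

The leading eigenvector $\vu$ maximizes the quadratic form of $\vy\vy'/N=\vf\vf'+\mD$ over unit vectors. Comparing it with $\vf/\norm{\vf}$ yields $\norm{\vf}^2-2\norm{\mD}\leq(\vf'\vu)^2\leq\norm{\vf}^2$. Since $\norm{\mD}=o_p(T\log T)$ by \eqref{eq:D},
\begin{align}\label{eq:align}
(\vf'\vu)^2/(T\log T)\xrightarrow{p}\pi^{-1}.
\end{align}

The vector of cross-sectional means $\bar\ve=\ve\mLambda/N$ is $\mathrm N(\bm0,\mI/N)$ and independent of $\vf$, and $\mD=\vf\bar\ve'+\bar\ve\vf'+\ve\ve'/N$. With $\mP$ the projection onto the orthogonal complement of $\vf$,
\begin{align*}
TS_{NT}^{1/2}=\norm{\mD\vu}\geq\norm{\mP\mD\vu}\geq|\vf'\vu|\,\norm{\mP\bar\ve}-\norm{\ve\ve'/N}.
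\end{align*}
Here $N\norm{\mP\bar\ve}^2$ is $\chi^2_{T-1}$, so by \eqref{eq:align} the square of the first term is $(\pi^{-1}+o_p(1))\,T^2N^{-1}\log T$. The second term is negligible in comparison, because
\begin{align*}
\E\norm{\ve\ve'/N}^2=T+T(T+1)/N=o(T^2N^{-1}\log T).
\end{align*}
This proves the lower bound. Finally, $\delta_{NT}N^{-1}\log T=\min(\log T,\,N^{-1}T\log T)\to\infty$.
\end{proof}

\noindent
In this example \eqref{eq:align} shows that $\mH^2$ diverges for $a_T=T^{1/2}$, whereas it tends to $\pi^{-1}$ in probability for the scale of case (iii). That scale therefore does not gain its rate by shrinking $\mH$ to zero.

\section{A Spectral Definition of Short Memory}\label{app:I0}
In place of absolute summability, suppose only that $\sum_kc_{j,k}^2\leq M$ and that $c_j(\omega)=\sum_kc_{j,k}\exp(\mathrm ik\omega)$ satisfies $|c_j(\omega)|\leq M$ for almost all $|\omega|\leq\omega_0$, where $0<\omega_0<\pi$. We show that lemma \ref{lem}, and with it theorem \ref{th}, remains true with $K$ depending also on $\omega_0$.

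Put $\psi(\omega)=\sum_{k<T}\psi_k\exp(\mathrm ik\omega)$. For $t\leq T$, the weights of $\epsilon_{j,t},\dots,\epsilon_{j,1}$ in $f_{j,t}$ are the Fourier coefficients of $\psi c_j$ of orders $0,\dots,t-1$. By Bessel's inequality,
\begin{align*}
\E f_{j,t}^2\leq\frac1{2\pi}\int_{-\pi}^{\pi}|\psi(\omega)|^2|c_j(\omega)|^2\,\mathrm d\omega.
\end{align*}
By Parseval's identity, the frequencies $|\omega|\leq\omega_0$ contribute at most $M^2\sum_{k<T}\psi_k^2$. Since the $\psi_k$ are positive and monotone,
\begin{align*}
|1-\exp(\mathrm i\omega)|\,|\psi(\omega)|\leq\psi_0+|\psi_{T-1}-\psi_0|+\psi_{T-1}=2\max_{k<T}\psi_k,
\end{align*}
so the other frequencies contribute at most $M\max_{k<T}\psi_k^2/\sin^2(\omega_0/2)$. Both contributions are bounded by a constant times $\sum_{k<T}\psi_k^2\leq Kv_T$.

\end{document}
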